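# On the Tradeoff between Distortion, Perception and Flicker in Sequential Lossy Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal video decoder should produce realistic frames, correct its earlier errors, and avoid flicker. The self-adaptive perception loss function (PLF-SA) was proposed to meet these goals together. We determine how far this is possible. Let $d$ be the minimum mean squared error and $\delta$ the mean squared change between consecutive source frames.

First, we find the rate-distortion-perception function of PLF-SA for every slowly varying source. It equals $d+(\sqrt d-\sqrt P)_+^2$ up to an explicit, dimension-free error, and at $P=0$ the flicker is about $2d$ however small $\delta$ is. Second, we show that the least flicker that can be guaranteed at distortion $D\ge3d$ and framewise perception loss $P$ is, up to universal constants,
$$\delta+\min\Big\{d\sqrt{\delta/D},\ \frac{d^2\delta}{DP}\Big\}.$$
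It is achieved without changing the encoder, and the converse survives any constant-factor increase in rate. Third, we characterize the frame distributions for which the three goals do not conflict. Among doubling distributions, they are exactly those that satisfy a Poincaré inequality.

## 1. Introduction

Rate-distortion-perception (RDP) theory measures realism by a divergence between the laws of the source and the reconstruction (Blau & Michaeli, 2019; Chen & Khisti, 2026). For video, one has to decide which laws to compare. Salehkalaibar et al. (2023) analyzed two perception loss functions (PLFs). Matching framewise marginal distributions (PLF-FMD) leaves temporal behavior unconstrained. Matching the joint distribution (PLF-JD) constrains it so strongly that an early mistake may never be corrected, which they called *error permanence*.

Salehkalaibar et al. (2025) introduced PLF-SA to obtain temporal consistency without error permanence. It compares the current source frame with its reconstruction, each taken jointly with the past reconstructions. Their evidence consists of experiments and an analysis of Gauss-Markov sources at extreme rates. Stavrou & He (2026) solved the sum-rate problem for scalar Gauss-Markov sources under a conditional version of this loss. These works leave open what PLF-SA does for general sources, and whether any PLF can meet the goal behind it.

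We answer both questions. We measure temporal consistency by the *flicker* $\mathbb E|\hat X_j-\hat X_{j-1}|^2$, which should be comparable to the corresponding quantity $\delta$ of the source. The main regime is $\delta\ll d$, that is, a high frame rate or a low bitrate.

- *RDP function of PLF-SA.* For every slowly varying source, we reduce this function to the classical causal distortion-rate function (Theorem 3.1). Zero PLF-SA costs the full factor of two, even with unlimited common randomness, and it makes the flicker as large as the distortion (Theorem 3.2). For highly correlated Gauss-Markov sources in steady state, PLF-JD is better on both counts.

- *Limits of every PLF.* We establish a tradeoff between distortion, perception and flicker, with achievability for every source with a fixed frame law and a matching worst-case converse (Theorem 4.1). With perfect realism and distortion of order $d$, the optimal flicker is of order $\sqrt{d\delta}$. It is attained by imposing PLF-SA on blocks of about $\sqrt{d/\delta}$ frames.

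- *Sources without a tradeoff.* We give a necessary and sufficient condition on the frame law under which perfect realism, error recovery and flicker $O(\delta)$ can always be achieved together (Theorem 4.4).

Several ingredients come from earlier work. The achievability part of Theorem 3.1 uses the known interpolation between the conditional mean and a realistic sample (Blau & Michaeli, 2019; Freirich et al., 2021; Yan et al., 2022). For one frame, the same formula arises when perception is conditioned on the encoder output (Yan et al., 2022; Salehkalaibar et al., 2024). Our contribution there is the converse, in which the loss never sees the encoder output. For a static source, zero PLF-SA makes the reconstructions conditionally identically distributed in the sense of Berti et al. (2004), whose limit theory suggests such a converse.

The proof of Theorem 4.1 uses ordinary cross-fading and the transition estimate of Modica & Mortola (1977). Ohayon et al. (2024) found a related conflict between realism and stability for deterministic image restoration. The interpolating paths in Theorem 4.4 are the generalized incompressible flows of Brenier (1989). On cubes of dimension at least three, Shnirelman (1994) bounded the cost of incompressible flows by a power of the displacement, and Schiffer & Zizza (2024) obtained a linear bound. Our use of minimax to obtain paths from a Poincaré inequality follows Durand-Cartagena et al. (2021).

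## 2. System Model

We use the one-shot model of Salehkalaibar et al. (2025). The frames $X_1,\dots,X_T\in\mathbb R^n$ are square integrable, and the common randomness $K$ is independent of them. At step $j$, a possibly stochastic encoder maps $(X^j,K)$ to a prefix-free message $M_j$ of expected length at most $R_j$. The decoder forms $\hat X_j$ from $\mathcal F_j=\sigma(M^j,K)$ and its own independent randomness, which may be regarded as a part of $K$ that the encoder ignores.

Write $|\cdot|$ for the Euclidean norm and $\|V\|=(\mathbb E|V|^2)^{1/2}$. The distortion, the minimum mean squared error (MMSE) and the flicker are
$$D_j=\|X_j-\hat X_j\|^2,\qquad d_j=\|X_j-\mathbb E[X_j\mid\mathcal F_j]\|^2,\qquad F_j=\|\hat X_j-\hat X_{j-1}\|^2,$$
with $F_1=0$. A bar denotes the average over $j=1,\dots,T$. The source has *motion at most $\delta$* if $\|X_j-X_{j-1}\|^2\le\delta$ for all $j\ge2$. It has *frame law* $\mu$ if $X_j\sim\mu$ for all $j$.

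PLF-FMD, PLF-JD and PLF-SA are, respectively,
$$\psi_j=W_2^2(P_{X_j},P_{\hat X_j}),\qquad \xi_j=W_2^2(P_{X^j},P_{\hat X^j}),\qquad \phi_j=W_2^2(P_{\hat X^{j-1}X_j},P_{\hat X^{j-1}\hat X_j}).$$
Since $\psi_j\le\min\{\xi_j,\phi_j\}$, a converse under PLF-FMD applies to all three. Zero PLF-JD implies $F_j\le\delta$.

**Definition 2.1 (Operational RDP function).** For rates $\mathsf R=(R_1,\dots,R_T)$, let $D_{\rm SA}(\mathsf R,P)$ be the infimum of $\bar D$ over codes with $\bar\phi\le P$. Let $d(\mathsf R)$ be the infimum of $\bar d$ over encoders with these rates. This is the causal distortion-rate function without a perception constraint.

## 3. RDP Function of PLF-SA

The next theorem assumes no Markov, Gaussian or stationary structure.

**Theorem 3.1.** *Consider a source with motion at most $\delta$. Let $\sigma^2=\|X_1-\mathbb EX_1\|^2$, $d=d(\mathsf R)>0$ and*
$$\eta=\Big(2\sqrt{\delta/d}+\frac{\sigma^2}{Td}\Big)^{1/2}.$$
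*Then, for every $P\ge0$,*
$$d+(\sqrt d-\sqrt P)_+^2-2\eta d\ \le\ D_{\rm SA}(\mathsf R,P)\ \le\ d+(\sqrt d-\sqrt P)_+^2. \tag{1}$$
*The lower bound also holds for any $d\in(0,d(\mathsf R)]$.*

*Proof.* See Appendix A. ∎

For a long, slowly varying video, $\eta$ is small and the bounds meet. An encoder designed for MMSE is then asymptotically optimal at every $P$ simultaneously. The theorem also holds for the conditional loss of Stavrou & He (2026): that loss dominates $\phi_j$, and the coupling in our achievability proof keeps the history fixed.

**Theorem 3.2.** *For every source, every code and $1\le k<j$,*
$$\max_{j-k<i\le j}\sqrt{F_i}\ \ge\ \frac2{k+1}\Big(\sqrt{d_j}-\sqrt{(1+1/k)\phi_j}\Big). \tag{2}$$
*If $\phi_j=0$ and the motion is at most $\delta$, then $|\sqrt{F_j}-\sqrt{D_{j-1}}|\le\sqrt\delta$.*

*Proof.* See Appendix A. ∎

The MMSE reconstruction already satisfies $\phi_j\le d_j$. By (2), improving on this bound by any fixed factor forces flicker of order $d_j$, even for a static scene.

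We next compare PLF-SA with PLF-JD. Let each frame have $n$ independent components, each a stationary Gauss-Markov process with unit variance and correlation $\rho\in(0,1)$. Given $d\in(0,1)$, define $R$ by $2^{2R}=\rho^2+(1-\rho^2)/d$.

**Corollary 3.3.** *As $T\to\infty$, codes with $nR$ bits per frame and zero PLF-SA satisfy*
$$\liminf\frac{\bar D}n\ge2d\Big(1-\big(8(1-\rho)/d\big)^{1/4}\Big).$$
*There is a code with $nR+\log(nR+1)+5$ bits per frame and zero PLF-JD for which*
$$\frac{\bar D}n\to\frac{2d}{1+\sqrt{1-d}},\qquad \frac{F_j}n=2(1-\rho)\quad(j\ge2).$$

*Proof.* See Appendix B. ∎

The rates per component agree as $n\to\infty$. When $1-\rho\ll d\ll1$, PLF-SA loses almost 3 dB to PLF-JD. Thus its advantage after a poorly coded first frame is reversed in steady state.

## 4. Flicker Analysis for Arbitrary Perception Loss

### 4.1 The Distortion-Perception-Flicker Tradeoff

We now allow any decoder, whatever loss was used to design it. For $0<\delta\le d$, $D\ge3d$ and $P\ge0$, put
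$$F^\star=\delta+\min\Big\{d\sqrt{\delta/D},\ \frac{d^2\delta}{DP}\Big\},$$
where the last fraction is infinite at $P=0$.

**Theorem 4.1.** *There are universal constants $c,C>0$ such that the following hold for all such $\delta,d,D,P$.*

*(a) Consider any source with a frame law and motion at most $\delta$, and any encoder with $d_j\le d$ for all $j$. Some decoder satisfies $D_j\le D$, $\psi_j\le P$ and $F_j\le CF^\star$ for all $j$.*

*(b) For every $\Gamma\ge1$, there are a stationary irreducible finite-state Markov source with motion at most $\delta$, and a rate $R_0$ at which $d_j\le d$ is achievable for all $j$, with the following property. For every $T\ge140\sqrt{D/\delta}$, every code with $R_j\le\Gamma R_0$, $\bar D\le D$ and $\bar\psi\le P$ has $\bar F\ge cF^\star$.*

*Proof.* See Appendix C. ∎

In the range $d\sqrt{\delta/D}\le P\le d^2/D$, the theorem is a product law:
$$\frac Dd\cdot\frac Pd\cdot\frac{F^\star}\delta\asymp1.$$
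At $P=0$ and $D\asymp d$ it gives $F^\star\asymp\sqrt{d\delta}$. Hence no PLF can guarantee perfect realism, distortion $O(d)$ and flicker $O(\delta)$ for all sources. PLF-SA exceeds the best possible guarantee by a factor of order $\sqrt{d/\delta}$.

### 4.2 A Perception Loss with Optimal Flicker

Split the frames into consecutive blocks of length $L$, the last possibly shorter. Say that a code has *zero block PLF-SA* if, for every block $\{\tau,\dots,\tau'\}$,
$$P_{\hat X^{\tau-1}X_\tau\cdots X_{\tau'}}=P_{\hat X^{\tau-1}\hat X_\tau\cdots\hat X_{\tau'}}. \tag{3}$$
This is zero PLF-SA when $L=1$ and zero PLF-JD when $L=T$.

**Proposition 4.2.** *Suppose the motion is at most $\delta$. Every encoder has a decoder satisfying (3) with*
$$D_j\le2\big(\sqrt{d_\tau}+(L-1)\sqrt\delta\big)^2,$$
*where $\tau$ is the first frame of the block containing $j$. Every code satisfying (3) has $\psi_j=0$ and $\bar F\le2\delta+2\max_jD_j/L$.*

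*Proof.* See Appendix C.3. ∎

If $d_j\le d$, the choice $L=1+\lfloor\frac15\sqrt{d/\delta}\rfloor$ gives $D_j\le3d$ and $\bar F\le2\delta+30\sqrt{d\delta}$. By Theorem 4.1(b), this order is optimal. The distortion bound involves only the MMSE at the start of the current block, so there is no error permanence.

### 4.3 Frame Laws without a Tradeoff

**Definition 4.3.** A law $\mu$ with finite second moment is *flicker-free* if there is a constant $C_\mu$ with the following property. For every source with frame law $\mu$ and motion at most $\delta\ge0$, every encoder and every integer $L\ge1$, some decoder satisfies, for all $j$,
$$\hat X_j\sim\mu,\qquad D_j\le C_\mu(d_{j,L}+L^2\delta),\qquad F_j\le C_\mu(\delta+d_{j,L}/L^2), \tag{4}$$
where $d_{j,L}=\max\{d_i:\max(1,j-2L)\le i\le j\}$.

Up to constants, the two inequalities are the guarantees of an $L$-frame moving average of the MMSE reconstruction. They say that errors older than $2L$ frames are forgotten and that corrections are made gradually. The definition asks for these guarantees together with perfect realism.

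Let $S$ be the support of $\mu$. For a Lipschitz function $f$ on $S$, put $\operatorname{Lip}f(x)=\limsup_{y\to x}|f(y)-f(x)|/|y-x|$, with value zero at isolated points. Balls $B$ are centered in $S$, $\lambda B$ is the concentric ball with $\lambda$ times the radius, and $f_B$ is the $\mu$-average of $f$ on $B$. The law $\mu$ is *doubling* if $\mu(2B)/\mu(B)$ is bounded, which expresses finite intrinsic dimension.

**Theorem 4.4.** *For a law $\mu$ with finite second moment, consider the following statements.*

1. *$\mu$ is flicker-free.*
2. *There is $\kappa$ such that every pair $(Y,Y')$ with both marginals $\mu$ is the pair of endpoints of a random absolutely continuous path $\omega:[0,1]\to\mathbb R^n$ with $\omega_s\sim\mu$ for all $s$ and $\|\dot\omega_s\|\le\kappa\|Y-Y'\|$ for almost all $s$.*
3. *There are $C_0$ and $\lambda\ge1$ such that, for every Lipschitz $f$ and every ball $B$ of radius $\varrho$,*
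$$\int_B|f-f_B|\,d\mu\le C_0\,\varrho\,\Big(\mu(B)\int_{\lambda B}(\operatorname{Lip}f)^2\,d\mu\Big)^{1/2}. \tag{5}$$

*Then 1 and 2 are equivalent, and they imply 3. If $\mu$ is doubling, all three are equivalent. The constants depend only on one another and on the doubling constant.*

*Moreover, under 2, for every $\epsilon>0$, every source with frame law $\mu$ and motion at most $\delta>0$, and every encoder with $d_j\le d$, some decoder has*
$$\hat X_j\sim\mu,\qquad \bar D\le(2+\epsilon)d,\qquad F_j\le C(\kappa,\epsilon)\,\delta. \tag{6}$$

*Proof.* See Appendix D. ∎

For doubling laws, (5) is the standard $(1,2)$-Poincaré inequality. It holds, for example, for a density bounded above and away from zero on a compact connected smooth submanifold. It fails when the frames fall into separated classes. When it holds, (6) nearly matches the distortion of PLF-SA while reducing the flicker from order $d$ to order $\delta$.

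## 5. Conclusions

On slowly varying sources, zero PLF-SA doubles the MMSE and produces flicker equal to the distortion. Some excess flicker is unavoidable under any loss that enforces realism. Its worst-case order is $\sqrt{d\delta}$ at distortion of order $d$, and a block form of PLF-SA attains it. Whether the excess can be removed depends on the geometry of the frame law.

We have not optimized the constants in Theorem 4.1, and its converse uses a high-dimensional source. The decoder of Theorem 4.4 comes from an existence proof. Efficient implementations and motion-compensated versions of these results remain open.

## Appendix A. RDP Function of PLF-SA

### A.1 Achievability in Theorem 3.1

Fix an encoder and put $\tilde X_j=\mathbb E[X_j\mid\mathcal F_j]$. Using fresh randomness, draw $X_j'$ from the conditional law of $X_j$ given $\mathcal F_j$. Output
$$\hat X_j=\tilde X_j+\beta(X_j'-\tilde X_j),\qquad \beta=\Big(1-\sqrt{P/\bar d}\Big)_+.$$
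Given $\mathcal F_j$ and $\hat X^{j-1}$, the variables $X_j$ and $X_j'$ are independent and identically distributed with mean $\tilde X_j$. Hence $D_j=(1+\beta^2)d_j$.

Also, $(\hat X^{j-1},X_j')$ has the law of $(\hat X^{j-1},X_j)$, so
$$\phi_j\le\|X_j'-\hat X_j\|^2=(1-\beta)^2d_j.$$
Thus $\bar\phi\le P$ and $\bar D=\bar d+(\sqrt{\bar d}-\sqrt P)_+^2$. Let $\bar d\downarrow d(\mathsf R)$. ∎

### A.2 Converse in Theorem 3.1

**Lemma A.1.** *Let $Z=z_0+\sum_{i<j}w_i\hat X_i$, with deterministic $z_0\in\mathbb R^n$ and $w_i\in\mathbb R$. Then*
$$\sqrt{d_j}\le\|X_j-Z\|\le\|\hat X_j-Z\|+\Big(\big(1+\textstyle\sum_iw_i^2\big)\phi_j\Big)^{1/2}.$$

*Proof.* The first inequality holds because the decoder can compute $Z$. The map $(y_1,\dots,y_j)\mapsto y_j-z_0-\sum_iw_iy_i$ is Lipschitz with constant $(1+\sum_iw_i^2)^{1/2}$. Apply it to both sides of an optimal coupling for $\phi_j$ and use the triangle inequality. ∎

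Let $0<d\le d(\mathsf R)$ and take a code with $\bar\phi\le P$. The lower bound is trivial if $\eta\ge1$, so assume $\eta<1$. Define the running average
$$Z_0=\mathbb EX_1,\qquad Z_j=(1-\eta)Z_{j-1}+\eta\hat X_j,$$
and put
$$e_j=X_j-Z_{j-1},\qquad u_j=\hat X_j-Z_{j-1},\qquad b_j=X_j-Z_j=e_j-\eta u_j.$$
Let $e=(\frac1T\sum_j\|e_j\|^2)^{1/2}$, and define $u$ and $b$ in the same way.

The weights of the reconstructions in $Z_{j-1}$ lie in $[0,\eta]$ and sum to at most one, so their squares sum to at most $\eta$. Lemma A.1 and Minkowski's inequality give
$$e\ge\sqrt d,\qquad u\ge\sqrt d-\sqrt{(1+\eta)P}. \tag{7}$$

Expanding $\|e_j-u_j\|^2$ and $\|e_j-\eta u_j\|^2$ and eliminating the inner product yields
$$\bar D=e^2+(1-\eta)u^2-\frac{e^2-b^2}\eta. \tag{8}$$
For $j\ge2$ we have $b_{j-1}=e_j-(X_j-X_{j-1})$, so $\|e_j\|^2-\|b_{j-1}\|^2\le2\|e_j\|\sqrt\delta$. Since $\|e_1\|^2=\sigma^2$, summation gives $e^2-b^2\le\sigma^2/T+2e\sqrt\delta$. Therefore
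$$\bar D\ge\Big(e^2-\frac{2e\sqrt\delta}\eta-\frac{\sigma^2}{\eta T}\Big)+(1-\eta)u^2.$$

Because $\sqrt{\delta/d}\le\eta^2/2\le\eta$, the bracket is increasing in $e$ for $e\ge\sqrt d$. Its value at $e=\sqrt d$ is $d-\eta d$.

For the last term, (7) gives $\sqrt{1-\eta}\,u\ge\sqrt{(1-\eta)d}-\sqrt P$. The function $x\mapsto(\sqrt x-\sqrt P)_+^2$ is 1-Lipschitz, so
$$(1-\eta)u^2\ge(\sqrt d-\sqrt P)_+^2-\eta d.$$
Adding the two estimates proves (1). ∎

### A.3 Proof of Theorem 3.2

Apply Lemma A.1 to $Z=\frac1k\sum_{i=1}^k\hat X_{j-i}$. The triangle inequality gives
$$\|\hat X_j-Z\|\le\frac{k+1}2\max_{j-k<i\le j}\sqrt{F_i},$$
which proves (2). If $\phi_j=0$, then $\sqrt{F_j}=\|X_j-\hat X_{j-1}\|$, and this differs from $\|X_{j-1}-\hat X_{j-1}\|$ by at most $\sqrt\delta$. ∎

## Appendix B. Gauss-Markov Source Model

*PLF-SA.* We use the usual entropy-power recursion. Let $N_j=(2\pi e)^{-1}2^{2h(X_j\mid\mathcal F_j)/n}$. The rate constraint and the conditional entropy power inequality give
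$$N_1\ge2^{-2R}\ge d,\qquad N_j\ge2^{-2R}(\rho^2N_{j-1}+1-\rho^2).$$
By induction, $d_j\ge nN_j\ge nd$. Apply the lower bound of Theorem 3.1 with $nd$ in place of $d$ and $\delta=2n(1-\rho)$, and let $T\to\infty$.

*PLF-JD.* We drive a copy of the source model with normalized innovations, as in the perceptual Kalman filter of Freirich et al. (2023). Put $\gamma^2=1-2^{-2R}$. In each component, let
$$W_j=\gamma\,\frac{X_j-\mathbb E[X_j\mid W^{j-1}]}{\sqrt{p_j}}+\sqrt{1-\gamma^2}\,G_j,\qquad p_j=\operatorname{Var}(X_j\mid W^{j-1}),$$
where the $G_j$ are fresh standard Gaussians. The $W_j$ are independent standard Gaussians, and $I(X_j;W_j\mid W^{j-1})=R$.

The conditional strong functional representation lemma (Li & El Gamal, 2018) simulates a channel of conditional mutual information $I$ exactly, using common randomness and at most $I+\log(I+1)+5$ expected bits. Applied to the $n$ components together, it conveys $W_j$ at the stated rate.

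Set $\hat X_1=W_1$ and $\hat X_j=\rho\hat X_{j-1}+\sqrt{1-\rho^2}\,W_j$. This process has the law of the source, which gives zero PLF-JD and the stated flicker.

The recursion $p_{j+1}=\rho^22^{-2R}p_j+1-\rho^2$ converges to $p=\rho^2d+1-\rho^2$, and $\gamma^2p=(1-\rho^2)(1-d)$. In each component,
$$\mathbb E[X_j\hat X_j]=\rho^2\,\mathbb E[X_{j-1}\hat X_{j-1}]+\gamma\sqrt{p_j(1-\rho^2)}\ \longrightarrow\ \sqrt{1-d}.$$
Hence $D_j/n\to2-2\sqrt{1-d}=2d/(1+\sqrt{1-d})$. ∎

## Appendix C. The Distortion-Perception-Flicker Tradeoff

### C.1 Achievability

If $D<144\delta$, use the decoder of Appendix A.1 with $\beta=1$. It has $\psi_j=0$ and $D_j\le2d$. By Theorem 3.2, $F_j\le(\sqrt{2d}+\sqrt\delta)^2=O(\delta)$.

Otherwise put
$$L=\Big\lfloor\tfrac1{12}\sqrt{D/\delta}\Big\rfloor\ge\tfrac1{24}\sqrt{D/\delta},\qquad \ell=\min\Big\{L,\ 1+\Big\lfloor\frac{PL}{2d}\Big\rfloor\Big\}.$$
For frames and $\sigma$-fields, interpret every index below 1 as 1.

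*Decoder.* The decoder draws $U$ uniformly from $\{0,\dots,L-1\}$. For each $\tau\in U+L\mathbb Z$, it uses fresh randomness to sample an entire video $Y^\tau$ from the conditional law of $X^T$ given $\mathcal F_\tau$. For $\tau\le j<\tau+L$ and $i=j-2L$, it outputs
$$\hat X_j=(1-w_j)Y_i^{\tau-L}+w_jY_i^\tau,\qquad w_j=\min\Big\{1,\frac{j-\tau+1}\ell\Big\}.$$

Condition on $U$. Each $Y^\tau$ has the law of the source, and $(Y^{\tau-L},Y^\tau)$ has the law of $(Y^{\tau-L},X^T)$. Since $i\le\tau-L$, both samples are conditioned on at least $\mathcal F_i$. A posterior sample has twice the MMSE, so
$$\|Y_i^\tau-X_i\|^2,\quad\|Y_i^{\tau-L}-X_i\|^2,\quad\|Y_i^\tau-Y_i^{\tau-L}\|^2\ \le\ 2d. \tag{9}$$

*Distortion.* By (9) and $D\ge3d$,
$$\sqrt{D_j}\le\sqrt{2d}+2L\sqrt\delta\le\big(\sqrt{2/3}+1/6\big)\sqrt D\le\sqrt D.$$

*Perception.* The variable $Y_i^\tau$ has the frame law, and $w_j<1$ with probability $(\ell-1)/L$ over $U$. Hence $\psi_j\le2d(\ell-1)/L\le P$.

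*Flicker.* Reading $w_{\tau-1}$ as zero, we have
$$\hat X_j-\hat X_{j-1}=(1-w_{j-1})(Y_i^{\tau-L}-Y_{i-1}^{\tau-L})+w_{j-1}(Y_i^\tau-Y_{i-1}^\tau)+(w_j-w_{j-1})(Y_i^\tau-Y_i^{\tau-L}).$$
The difference $w_j-w_{j-1}$ equals $1/\ell$ with probability $\ell/L$ and is zero otherwise. Thus
$$\sqrt{F_j}\le\sqrt\delta+\sqrt{2d/(\ell L)}.$$
Finally,
$$\frac{2d}{\ell L}\le\frac{2d}{L^2}+\min\Big\{\frac{2d}L,\frac{4d^2}{PL^2}\Big\}=O(F^\star).\qquad∎$$

### C.2 Converse

The source shows an object whose identity is barely visible but determines which movements it can make. The decoder cannot learn the identity at the given rate. To follow the movements with realistic frames, it must keep changing the identity that it displays.

*Source.* Put $\Lambda=7\sqrt D$ and $p=\delta/(800D)$. Choose a multiple $L$ of 6 with
$$63\sqrt{D/\delta}\le L\le70\sqrt{D/\delta}.$$
Let $N\ge2$ be an integer, to be fixed below. The state has three parts.

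- The identity $A_j\in\{0,1\}^N$ starts uniform. At each step it is redrawn uniformly with probability $p$ and is otherwise unchanged.
- The phase is $\Theta_j=\Theta_0+j\bmod L$, with $\Theta_0$ uniform.
- The index $Q_j\in\{1,\dots,N\}$ starts uniform. It is redrawn uniformly when $\Theta_j=1$ and is otherwise unchanged.

All draws are independent. Let $(e_a)$ and $(f_{q,b})$ be the standard bases of $\mathbb R^{2^N}$ and $\mathbb C^{2N}$, viewing the latter as a real space. Define
$$X_j=\Big(\sqrt d\,e_{A_j},\ \Lambda\big(1-\exp(2\pi\mathrm i\,\Theta_j/L)\big)f_{Q_j,A_j(Q_j)}\Big).$$
Call the second component the *pose*.

The frame determines $A_j$ and $\Theta_j$. It also determines $Q_j$ unless $\Theta_j=0$, in which case the index is redrawn at the next step. So $(X_j)$ is a stationary irreducible Markov chain. Its support $S$ has squared diameter at most $2d+8\Lambda^2\le393D$, and therefore
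$$\|X_j-X_{j-1}\|^2\le(2\pi\Lambda/L)^2+393pD\le\delta.$$
Sending the pose takes $R_0=\lceil\log(2NL)\rceil$ bits and gives $d_j\le d$.

Let $h_2$ be the binary entropy function. Fix $N$ so large that
$$\Gamma R_0/p\le N\big(1-h_2(11/24)\big). \tag{10}$$

Let $S_a\subset S$ consist of the frames with identity $a$. Distinct sets $S_a$ are at distance at least $\sqrt{2d}$. Take any code as in part (b), and put
$$r_j=\operatorname{dist}(\hat X_j,S),\qquad \Delta_j=|\hat X_j-\hat X_{j-1}|.$$
Then $\mathbb Er_j^2\le\psi_j$. Fix $s\le T-L$, put $t=s+L$, and let $\hat A$ be the identity of a point of $S$ nearest to $\hat X_s$.

*Step 1: the displayed identity often cannot make the next movement.* Mutual information is convex in the channel, so
$$I(A_j;M^j,K)\le(1-p)\,I(A_{j-1};M^{j-1},K)+\Gamma R_0.$$
It follows that $I(A_t;\hat A)\le I(A_s;M^s,K)\le\Gamma R_0/p$.

Let $\varepsilon$ be the mean fraction of coordinates in which $\hat A$ and $A_t$ differ. The binary rate-distortion bound gives $I(A_t;\hat A)\ge N(1-h_2(\varepsilon))$, so $\varepsilon\ge11/24$ by (10). The index $Q_t$ was drawn after time $s$ and is independent of $(A_t,\hat A)$. Hence $\hat A(Q_t)\ne A_t(Q_t)$ with probability at least $11/24$.

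On this event, the pose of $X_t$ is orthogonal to every pose in $S_{\hat A}$. Its norm is at least $\Lambda$ when $\Theta_t/L\in[1/6,5/6]$, which fails with probability at most $1/3$. Therefore
$$\Pr\big[\operatorname{dist}(X_t,S_{\hat A})\ge\Lambda\big]\ge1/8. \tag{11}$$

*Step 2: leaving an identity costs flicker or realism.* For $s\le j\le t$, let
$$v_j=\min\{\operatorname{dist}(\hat X_j,S_{\hat A})^2,\ d/2\}.$$
We claim that $v_j-v_{j-1}\le\Delta_j^2+2\Delta_jr_{j-1}$. If $v_{j-1}=d/2$, the left side is nonpositive. Otherwise $\hat X_{j-1}$ is within $\sqrt{d/2}$ of $S_{\hat A}$, so no other $S_a$ is closer. Then $v_{j-1}=r_{j-1}^2$ and $v_j\le(r_{j-1}+\Delta_j)^2$, which proves the claim. Since $v_s\le r_s^2$,
$$v_t\le r_s^2+\sum_{s<j\le t}\big(\Delta_j^2+2\Delta_jr_{j-1}\big). \tag{12}$$

*Step 3: averaging.* Now choose $s$ uniformly from $\{1,\dots,T-L\}$, independently of everything else. As $T\ge2L$, we have $\mathbb E|X_t-\hat X_t|^2\le2D$. Thus $|X_t-\hat X_t|>6\sqrt D$ with probability at most $1/16$.

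By (11), with probability at least $1/16$ we have $\operatorname{dist}(\hat X_t,S_{\hat A})\ge\sqrt D$, and then $v_t=d/2$. Take expectations in (12) and use Cauchy-Schwarz:
$$\frac d{32}\le2P+2L\Big(\bar F+2\sqrt{\bar FP}\Big).$$
If $P\le d/128$, this implies
$$\bar F\ge\min\Big\{\frac d{256L},\ \frac{d^2}{512^2L^2P}\Big\}. \tag{13}$$

It remains to obtain the term $\delta$. The poses at times $s$ and $t$ have equal norms, with mean square $2\Lambda^2$, and are orthogonal when $Q_s\ne Q_t$. Hence $\|X_t-X_s\|^2\ge4\Lambda^2(1-1/N)\ge2\Lambda^2$, and
$$\|\hat X_t-\hat X_s\|\ge\sqrt2\Lambda-2\sqrt{2D}=5\sqrt{2D}.$$
On the other hand, $\|\hat X_t-\hat X_s\|^2\le2L^2\bar F$. So for every $P$,
$$\bar F\ge25D/L^2\ge\delta/196. \tag{14}$$

For $P\le d/128$, (13) and (14) give $\bar F\ge cF^\star$. For larger $P$ we have $F^\star\le44\delta$, and (14) suffices. ∎

### C.3 Proof of Proposition 4.2

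At the first frame $\tau$ of each block, sample the whole block from its conditional law given $\mathcal F_\tau$ and display it frame by frame. Condition (3) follows as in Appendix A.1. Moreover,
$$D_j=2\|X_j-\mathbb E[X_j\mid\mathcal F_\tau]\|^2\le2\|X_j-\mathbb E[X_\tau\mid\mathcal F_\tau]\|^2\le2\big(\sqrt{d_\tau}+(L-1)\sqrt\delta\big)^2.$$

Now take any code satisfying (3). Each reconstructed block has the law of the source block, so $\psi_j=0$, and $F_j\le\delta$ inside a block. At each of the fewer than $T/L$ boundaries,
$$F_\tau=\|X_\tau-\hat X_{\tau-1}\|^2\le2\delta+2D_{\tau-1}.$$
Averaging over $j$ gives the claim. ∎

## Appendix D. Flicker-Free Frame Laws

For a random path $\omega$ on $[0,1]$, let $\nu_s$ be the law of $\omega_s$. Its *action* is $\mathbb E\int_0^1|\dot\omega_s|^2ds$, and its *occupation measure* is $\int_0^1\nu_s\,ds$.

The action is lower semicontinuous under weak convergence of laws on $C([0,1];\mathbb R^n)$. By the Arzelà-Ascoli and Prokhorov theorems, the laws with a given endpoint law and a given bound on the action form a compact set.

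### D.1 From Bounded Occupation to Exact Realism

**Lemma D.1.** *Let $\omega_0,\omega_1\sim\mu$. Suppose that $\omega$ has action at most $a$ and occupation measure at most $m\mu$, for an integer $m$. Then there is a random path $\zeta$ with the same endpoints such that $\zeta_s\sim\mu$ for all $s$ and $\|\dot\zeta_s\|^2\le36(m+1)a$ for almost all $s$.*

*Proof.* We move a fraction of the probability mass at a time. The rest makes room for it and then returns to where it started.

*Active path.* Extend $\omega$ to $[0,2]$ by appending a second path with the same law, sampled conditionally on starting at $\omega_1$. Let $U$ be independent and uniform on $[0,1]$. Put
$$A_t=\begin{cases}\omega_{(t-U)_+},&0\le t\le2,\\ \omega_{1+(3-t-U)_+},&2\le t\le3.\end{cases}$$
This path runs from $\omega_0$ to $\omega_1$, and $\|\dot A_t\|^2\le a$ for almost all $t$. Its law at time $t$ is
$$\alpha_t=\begin{cases}(1-t)\mu+\int_0^t\nu_s\,ds,&0\le t\le1,\\ \alpha_1,&1\le t\le2,\\ \alpha_{3-t},&2\le t\le3.\end{cases}$$
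In particular, $\alpha_t\le(m+1)\mu$. The curve of laws retraces itself, although the path does not.

*Compensating loop.* Set $N=2(m+1)$ and
$$\beta_t=\frac{N\mu-\alpha_t}{N-1}.$$
These are probability measures with $\beta_0=\mu$ and $(N-1)\beta_t\ge\alpha_t$. Let $h_t\le1$ be the density of $\alpha_t$ with respect to $(N-1)\beta_t$.

The field $v_t(z)=\mathbb E[\dot A_t\mid A_t=z]$ solves $\partial_t\alpha+\operatorname{div}(v\alpha)=0$ in distributions. Hence $w=-hv$ solves $\partial_t\beta+\operatorname{div}(w\beta)=0$, and
$$\int|w_t|^2d\beta_t\le\frac1{N-1}\int|v_t|^2d\alpha_t\le\frac a{N-1}.$$

We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states that a weakly continuous curve of probability measures that solves the continuity equation with a square-integrable field is the curve of marginals of a random integral curve of that field. It gives a path $(b_t)_{t\in[0,1]}$ with $b_t\sim\beta_t$ and $\|\dot b_t\|^2\le a/(N-1)$.

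Extend it by $b_t=b_1$ on $[1,2]$ and $b_t=b_{3-t}$ on $[2,3]$. Then $b_t\sim\beta_t$ throughout, and $b_3=b_0$.

*Assembly.* Draw $J$ independently and uniformly from $\{1,\dots,N\}$, and run $N$ rounds of duration 3. In round $J$, follow $A$. In every other round, follow a copy of $b$ sampled conditionally on starting at the current position. That position is $\omega_0$ or $\omega_1$, and has law $\mu$ given $J$.

The resulting path joins $\omega_0$ to $\omega_1$. At time $t$ of any round its law is
$$\frac1N\alpha_t+\frac{N-1}N\beta_t=\mu,$$
and its mean squared speed is at most $2a/N$. Rescaling $[0,3N]$ to $[0,1]$ gives the bound $18Na=36(m+1)a$. ∎

### D.2 Equivalence of Statements 1 and 2

*Statement 2 implies statement 1 and (6).* Fix integers $1\le\ell\le L$ and put $\tau_k=1+kL$. At time $\tau_k$, draw $Y_k$ from the conditional law of $X_{\tau_k}$ given $\mathcal F_{\tau_k}$. Set $Y_{-1}=Y_0$. Then $Y_k\sim\mu$, and $r_k=\|Y_k-Y_{k-1}\|$ satisfies $r_0=0$ and
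$$r_k\le\sqrt{2d_{\tau_{k-1}}}+\sqrt{2d_{\tau_k}}+L\sqrt\delta\qquad(k\ge1).$$

Take the path law that statement 2 provides for $(Y_{k-1},Y_k)$. At time $\tau_k$, the decoder samples $\omega^k$ from this law conditionally on the two endpoints. For $\tau_k\le j<\tau_{k+1}$, it outputs
$$\hat X_j=\omega^k_{\min\{1,\,(j-\tau_k+1)/\ell\}}.$$
For these $j$,
$$\hat X_j\sim\mu,\qquad \sqrt{F_j}\le\kappa r_k/\ell,\qquad \sqrt{D_j}\le\kappa r_k+\sqrt{2d_{\tau_k}}+L\sqrt\delta.$$
The choice $\ell=L$ proves (4).

For (6), fix $\theta\in(0,1)$ and take $L=\lfloor\theta\sqrt{d/\delta}\rfloor$ and $\ell=\lceil\theta L\rceil$. If $L=0$, then $d<\delta/\theta^2$, and the decoder of Appendix A.1 with $\beta=1$ suffices.

Otherwise $r_k\le4\sqrt d$, so $F_j\le64\kappa^2\delta/\theta^4$. The output equals $Y_k$ on all but a fraction $\theta$ of the frames. Consequently,
$$\bar D\le(\sqrt2+\theta)^2d+\theta(4\kappa+3)^2d,$$
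which is at most $(2+\epsilon)d$ for small $\theta$.

*Statement 1 implies statement 2.* First let $(Y,Y')$ be exchangeable with marginals $\mu$, and let $r=\|Y-Y'\|>0$. The case $r=0$ is trivial. Take the static source $X_j=Y$ with $T=2L+2$.

The encoder samples $Y'$ given $Y$. Its first message is a finite quantization of $(Y+Y')/2$ with mean squared error at most $r^2/4$. Its second message is a finite quantization of $Y$ with mean squared error at most $r^2/L^2$. Then $d_1\le r^2$, and $d_j\le r^2/L^2$ for $j\ge2$.

By (4), every term of the chain $\hat X_1,\dots,\hat X_T,Y$ has law $\mu$, and every step has mean square at most $C_\mu r^2/L^2$.

The first message is symmetric in $(Y,Y')$, so $(\hat X_1,Y')$ has the law of $(\hat X_1,Y)$. We can therefore sample a second chain with the same law, running from $\hat X_1$ to $Y'$. Together, the two chains join $Y$ to $Y'$ in $2T\le8L$ steps.

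Linear interpolation gives a path on $[0,1]$ with action at most $64C_\mu r^2$. Each of its time marginals is within $W_2$-distance $\sqrt{C_\mu}\,r/L$ of $\mu$. A weak limit point as $L\to\infty$ has the same endpoint law, satisfies the same action bound, and has all marginals equal to $\mu$.

For a general endpoint law $\pi$, apply this construction to its symmetrization $\bar\pi$, which has the same $r$. Reweight the paths by the density $d\pi/d\bar\pi\le2$ of their endpoints. The result has endpoint law $\pi$, action at most $128C_\mu r^2$ and occupation measure at most $2\mu$. Lemma D.1 gives statement 2. ∎

### D.3 Statement 2 Implies Statement 3

Fix $f$ and a ball $B$ of radius $\varrho$. Put $\lambda=1+4\kappa$ and $I=\int_{\lambda B}(\operatorname{Lip}f)^2d\mu$. Subtract a constant so that zero is a median of $f$ on $B$. For $t>0$, let
$$E=B\cap\{f\ge t\},\qquad E'=B\cap\{f\le0\},\qquad \theta=\mu(E)\le\mu(E').$$

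Suppose $\theta>0$, and let $\mu_E,\mu_{E'}$ be the normalized restrictions of $\mu$. Form a coupling of $\mu$ with itself by taking $\theta(\mu_E\otimes\mu_{E'}+\mu_{E'}\otimes\mu_E)$ and placing the remaining mass on the diagonal. Its mean squared displacement is at most $8\theta\varrho^2$.

The path given by statement 2 has action at most $8\kappa^2\theta\varrho^2$, and by continuity it lies in $S$ almost surely. With probability $\theta$, it runs from $E$ to $E'$. By Markov's inequality, with probability at least $\theta/2$ it does so with $\int_0^1|\dot\omega_s|^2ds\le16\kappa^2\varrho^2$.

On this event the path stays in $\lambda B$, and
$$t^2\le\Big(\int_0^1\operatorname{Lip}f(\omega_s)\,|\dot\omega_s|\,ds\Big)^2\le16\kappa^2\varrho^2\int_0^1\big(\mathbf 1_{\lambda B}(\operatorname{Lip}f)^2\big)(\omega_s)\,ds.$$
Taking expectations and using $\omega_s\sim\mu$ gives $\theta\le32\kappa^2\varrho^2I/t^2$. The same bound holds for $-f$. Hence
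$$\int_B|f-f_B|\,d\mu\le2\int_B|f|\,d\mu\le2\int_0^\infty\min\Big\{\mu(B),\frac{64\kappa^2\varrho^2I}{t^2}\Big\}dt=32\kappa\varrho\sqrt{\mu(B)I}.\qquad∎$$

### D.4 Statement 3 Implies Statement 2 for Doubling Laws

Let $\mathcal M$ be the Hardy-Littlewood maximal operator of $\mu$. We use three published facts about the complete doubling space $(S,\mu)$. Their constants depend only on the doubling and Poincaré constants.

- The $(1,2)$-Poincaré inequality implies a $(1,q)$-Poincaré inequality for some $q\in(1,2)$. That is, the quadratic mean of $\operatorname{Lip}f$ over the enlarged ball may be replaced by its $q$-th power mean, with new constants (Keith & Zhong, 2008, Theorem 1.0.1).
- Under the $(1,q)$-Poincaré inequality, every Lipschitz $f$ satisfies
$$|f(x)-f(y)|\le C_1|x-y|\big((\operatorname{Lip}f)^*(x)+(\operatorname{Lip}f)^*(y)\big),\qquad g^*:=(\mathcal Mg^q)^{1/q} \tag{15}$$
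(Hajłasz & Koskela, 2000, Theorem 3.2). The proof applies at Lebesgue points, and hence at all $x,y\in S$, since $f$ is continuous.
- $\mathcal M$ is bounded on $L^{2/q}(\mu)$ (Heinonen, 2001, Theorem 2.2). Thus $\int(g^*)^2d\mu\le C_2\int g^2d\mu$.

Fix $(Y,Y')$ with law $\pi$ and both marginals $\mu$. Put
$$a=18C_1^2\|Y-Y'\|^2,\qquad m=\lceil4C_2\rceil+1.$$
By Lemma D.1, it suffices to find a random path with endpoint law $\pi$, action at most $a$ and occupation measure at most $m\mu$.

*Step 1: paths that are cheap for a given potential.* For a bounded continuous $V\ge0$ on $\mathbb R^n$, define
$$c_V(x,y)=\inf\Big\{\int_0^1\big(|\dot\omega_s|^2+V(\omega_s)\big)ds:\ \omega_0=x,\ \omega_1=y\Big\}.$$
Let $g=\sqrt V$. Take distinct $x,y\in S$, put $H=g^*(x)+g^*(y)$, and let $t>H$.

Let $f(z)$ be the infimum of $\int_\gamma(g+t)$ over rectifiable curves $\gamma$ in $\mathbb R^n$ from $x$ to $z$, integrating with respect to arc length. Then $f$ is Lipschitz and $\operatorname{Lip}f\le g+t$. By (15),
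$$f(y)\le C_1|x-y|(H+2t)<3C_1t|x-y|.$$
So some curve $\gamma$ from $x$ to $y$ has length $l\le3C_1|x-y|$ and satisfies $\int_\gamma g\le3C_1t|x-y|$.

Traverse $\gamma$ at speed $l+g$, which takes time at most one, and then wait at $y$. The kinetic cost is $l^2+\int_\gamma g$. The potential cost is at most $\int_\gamma g+V(y)$. Letting $t\downarrow H$, we obtain
$$c_V(x,y)\le9C_1^2|x-y|^2+6C_1H|x-y|+V(y)\le18C_1^2|x-y|^2+H^2+V(y).$$
This also holds for $x=y$. Integration against $\pi$ gives
$$\int c_V\,d\pi\le a+m\int V\,d\mu. \tag{16}$$

*Step 2: one path law for all potentials.* For a path law $Q$ with finite action and endpoint law $\pi$, put
$$\mathcal L(Q,V)=\mathbb E_Q\int_0^1\big(|\dot\omega_s|^2+V(\omega_s)\big)ds-m\int V\,d\mu.$$
The infimum defining $c_V$ may be restricted to paths $(1-s)x+sy+\chi(s)$, with $\chi$ in a fixed countable dense subset of $H_0^1([0,1];\mathbb R^n)$. Near-minimizers can thus be chosen measurably in $(x,y)$. By (16), $\inf_Q\mathcal L(Q,V)\le a$ for each $V$.

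For $\epsilon>0$, the sets $\{Q:\mathcal L(Q,V)\le a+\epsilon\}$ are closed and have bounded action, so they are compact. We claim that they have the finite intersection property.

Otherwise, for some $V_1,\dots,V_k$ and some $\epsilon>0$, the convex set of vectors $(\mathcal L(Q,V_i))_{i\le k}$ misses the orthant $(-\infty,a+\epsilon]^k$. A separating hyperplane then gives a convex combination $V$ of the $V_i$ with $\mathcal L(Q,V)\ge a+\epsilon$ for all $Q$. This contradicts $\inf_Q\mathcal L(Q,V)\le a$.

Hence a single $Q$ satisfies $\mathcal L(Q,V)\le a$ for all $V$. Taking $V=0$ bounds its action by $a$. Replacing $V$ by $tV$ and letting $t\to\infty$ shows that its occupation measure is at most $m\mu$. This completes the proof of Theorem 4.4. ∎
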